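# Compressive mixture proportion estimation: the exact minimax exponent, attained with one bit per point

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture proportion estimation underlies learning with missing or noisy labels. Reeve and Kabán showed that it can be carried out on randomly projected data, under an irreducibility condition with margin, provided that the target dimension exceeds a multiple of a squared Gaussian width. We determine what is possible with no such assumption on the geometry. Suppose that the condition is witnessed by concentric $\ell_p$ balls of radii $r<R$, where $1\le p\le 2$. We construct an estimator that receives one bit from each of $n$ points and, in every dimension, has error
$$n^{-\frac1\pi\arccos\left((r/R)^p\right)}$$
up to logarithmic factors. No non-interactive sketch with $o(\log n)$ bits per point, linear or not, has a better exponent. The same exponent is optimal under non-interactive local privacy and, for Euclidean data, with $o(\log n)$ adaptively chosen linear measurements per point. With $O(\log n)$ bits or measurements the exponent $1/2$ is restored. For $p>2$, no sketch with $o(\log n)$ bits is consistent uniformly in the dimension.

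**Keywords:** Mixture proportion estimation, random projections, sketching, minimax rates, local privacy.

## 1. Introduction and background

In mixture proportion estimation (MPE) there are unknown Borel probability measures $G,H$ on a space $\mathcal X$ and an unknown $\kappa\in[0,1]$, which together define
$$F=(1-\kappa)\cdot G+\kappa\cdot H .$$
The task is to recover $\kappa$ from two independent samples
$$X_0^1,\dots,X_0^n\overset{\text{i.i.d.}}{\sim}H;\qquad X_1^1,\dots,X_1^n\overset{\text{i.i.d.}}{\sim}F .$$

Blanchard et al. (2010) gave a consistent estimator under the minimal assumption that identifies $\kappa$. It minimises an upper confidence bound on $F(S)/H(S)$ over sets $S$, and it can converge arbitrarily slowly. Scott (2015) obtained a rate under the following condition.

**Irreducibility condition 1** *There is an open ball $B$ with $H(B)>0$ and $G(B)=0$.*

Scott's bound grows with the dimension. To work with compressed data, Reeve and Kabán (2019) added a margin $\lambda=R-r$. We write $B(x_0,r)$ for an open ball.

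**Irreducibility condition 2** *The pair $(G,H)$ is irreducible with margin, with radii $0<r<R$ and constants $\mu\in[0,1]$, $\nu\in(0,1]$, if some centre $x_0$ satisfies $G(B(x_0,R))\le\mu$ and $H(B(x_0,r))\ge\nu$.*

**Theorem 1 (Reeve and Kabán (2019), Corollary 10)** *Suppose that condition 2 holds in Euclidean space with $\mu=0$. Let $w$ be the Gaussian width of the nearest-point projection of $\mathrm{supp}(F)$ onto $\overline{B(x_0,R)}$. Multiply all the data by one Gaussian matrix with $k\ge C(w+R\sqrt{\log(2/\delta)})^2/\lambda^2$ rows. Then, with probability at least $1-\delta$, Scott's estimator on the compressed data has error at most $C\nu^{-1}\sqrt{(k\log n+\log(1/\delta))/n}$. Here $C$ is universal.*

Without favourable geometry, $w^2/\lambda^2$ is of the order of the ambient dimension and nothing is compressed. This leaves open how far the data can be compressed in general, at what cost in accuracy, and whether non-linear compression does better. To our knowledge no lower bound was known for any of these questions. We study them in the following models.

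**Definition 1 (Compression schemes)** *A scheme draws a random seed, independent of the data, and replaces each of the $2n$ points by a message. The estimator sees only the seed and the messages.*

*(a) In a* sketch of capacity $N$, *the messages are generated independently given the seed. A point $x$ produces a message with law $Q(\cdot\,|\,x)$ on a countable set. The kernel $Q$ may depend on the seed and on the index of the point, and satisfies $\sum_y\sup_xQ(y|x)\le N$.*

*(b) In a* linear scheme with $k$ measurements, *the points are processed one after another. A point $x\in\mathbb R^d$ produces $Mx$, where the $k\times d$ matrix $M$ may depend on the seed and on all earlier messages.*

The logarithm of the capacity is the maximal leakage of Issa et al. (2020). A sketch with $s$ bits per point has capacity at most $2^s$. A sketch that is locally differentially private with parameter $\epsilon_0$, meaning that $Q(y|x)\le e^{\epsilon_0}Q(y|x')$ always, has capacity at most $e^{\epsilon_0}$.

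Fix $p\in[1,\infty)$, radii $0<r<R$ and $\nu\in(0,1]$. Let $\mathcal P_{n,d}$ be the set of triples $(G,H,\kappa)$ on $\ell_p^d$ that satisfy condition 2 with $\mu=0$ and a centre of norm at most $R\Lambda_n$, where $\Lambda_n\doteq n^{\log n}$. This weak bound only limits the search for the centre; the data may be unbounded. The dimension-free minimax risk is
$$\sup_{d}\ \inf_{\text{scheme},\,\hat\kappa}\ \sup_{\mathcal P_{n,d}}\ \mathbb E|\hat\kappa-\kappa| .$$
We denote it by $\mathcal E^{\rm sk}_n(N)$ in model (a) and by $\mathcal E^{\rm lin}_n(k)$ in model (b). Put
$$a\doteq(r/R)^p,\qquad \alpha\doteq\frac{\arccos a}{\pi}\in\left(0,\tfrac12\right).$$

From now on $c,C>0$ denote constants that depend only on $p$, $r/R$ and $\nu$, and $n$ is assumed large enough in terms of the same quantities.

**Theorem 2 (Minimax rates for compressive MPE)**

*(i) If $1\le p\le2$ and $2\le N\le n$, then*
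$$c\,(nN)^{-\alpha}\le\mathcal E_n^{\rm sk}(N)\le C(\log n)^{7/2}\,n^{-\alpha}.$$

*(ii) If $p=2$ and $1\le k\le\frac a2\log n$, then*
$$\frac{c}{\log n}\left(\frac{k}{C\log n}\right)^{k/2}n^{-\alpha}\le\mathcal E_n^{\rm lin}(k)\le C(\log n)^{7/2}\,n^{-\alpha}.$$

*(iii) If $2<p<\infty$ and $N\le n$, then $\mathcal E_n^{\rm sk}(N)\ge1/20$.*

Thus for $p\le 2$ the risk is $n^{-\alpha+o(1)}$ for every budget from one bit to $o(\log n)$ bits per point. For $p=2$ the same holds from one measurement to $o(\log n)$ measurements. For example, Euclidean data with $R=\sqrt2\,r$ have rate $n^{-1/3}$, and for small margins $\alpha\sim\sqrt{2p\lambda/r}/\pi$.

Theorem 1 is the closest earlier result. The estimators of Ramaswamy et al. (2016) and Garg et al. (2021) use uncompressed data, as do the recent dimension-free bounds for balls with a margin (Alon et al., 2026; Ivanov et al., 2026). Dagan and Feldman (2020) proved exponential lower bounds for non-interactive learning of large-margin halfspaces, without a matching exponent.

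Our proofs build on several known ideas.

- The messages are one-bit random Fourier features (Rahimi and Recht, 2007; Raginsky and Lazebnik, 2009), averaged as in compressive statistical learning (Gribonval et al., 2021).
- Preserving a margin for most points, rather than all, follows Balcan et al. (2006).
- The test function is a transcendental relative of the Chebyshev polynomials used for margins by Klivans and Servedio (2008).
- The lower bounds combine duality and complex interpolation in the manner of Polyanskiy and Wu (2019), and average over a hidden parameter as in Acharya et al. (2020).

Section 2 constructs the estimator. Sections 3 and 4 prove the lower bounds for sketches and for linear schemes. Section 5 returns to the setting of Theorem 1, in which all points share one projection. Throughout, we rescale so that $R=1$, write $|\cdot|$ for the Euclidean norm, and put $\eta\doteq1/\log n$.

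## 2. Blanchard-Lee-Scott estimators with signed test functions

The estimators of Blanchard et al. (2010) and Reeve and Kabán (2019) compare the averages of a non-negative function over the two samples. We shall average a function of the message that takes large values of both signs. Only its conditional expectation given the uncompressed point needs to be non-negative. That expectation is supplied by the next lemma, which is proved in Appendix A.

**Lemma 3** *Let $\tau$ be exponentially distributed with mean $\log n$. There is an explicit function $W:[0,\infty)\to\mathbb R$ with $|W|\le2\sqrt n\log n$ such that $\psi(u)\doteq\mathbb E[W(\tau)e^{-\tau u}]$ satisfies*
$$0\le\psi\le\sqrt n\ \text{ on }[0,\infty),\qquad \psi\le\tfrac14\ \text{ on }[1,\infty),\qquad \psi(u)\ge\tfrac1{16}\,n^{\frac1\pi\arccos u}\ \text{ on }[0,1].$$

Let $\mathcal X$ be a separable Hilbert space with orthonormal basis $(e_j)$. A *Gaussian projection to $\mathbb R^D$* is the map $Ax=D^{-1/2}\sum_j\langle x,e_j\rangle\gamma_j$, where the $\gamma_j$ are independent $N(0,I_D)$ vectors. For each $x$ the series converges almost surely, and we set $Ax=0$ where it does not.

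We now construct the scheme. Fix $b\in(0,1]$. Let $A$ be a Gaussian projection with $D=\lceil24\log^3n\rceil$, and put $A'\doteq\frac{1+\eta}{1-\eta}A$. The seed consists of $A$ and an independent triple $(\tau,\xi,\theta)$ for each point. Here $\tau$ is as in Lemma 3, $\xi\sim N(0,2\tau I_D)$ given $\tau$, and $\theta$ is uniform on $[0,2\pi)$ and independent of both. A point $x$ sends one bit $Y\in\{-1,1\}$ with conditional mean
$$b\cos(\langle\xi,A'x\rangle+\theta).$$

Let $\mathcal Z$ be an $\eta$-net of the ball of radius $2n\Lambda_n$ in $\mathbb R^D$, with $\#\mathcal Z\le(5n\Lambda_n/\eta)^D$. For $z\in\mathcal Z$, let $\hat f(z)$ and $\hat h(z)$ be the averages of
$$T_z\doteq\frac2b\cdot W(\tau)\cdot Y\cdot\cos(\langle\xi,z\rangle+\theta)$$
over the samples from $F$ and $H$ respectively. With $\Delta\doteq4b^{-1}\log n\cdot\sqrt{2\log(4n\,\#\mathcal Z)}$, define
$$\hat\kappa\doteq\min\left\{\inf_{z\in\mathcal Z:\ \hat h(z)>\Delta}\frac{(\hat f(z)+\Delta)_+}{\hat h(z)-\Delta},\ 1\right\}.\tag{1}$$
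Neither the scheme nor the estimator uses $r$ or $\nu$.

**Theorem 4 (One-bit estimator)** *Suppose that $(G,H)$ satisfies condition 2 in a separable Hilbert space, with radii $\sqrt a<1$, constants $\mu\le n^{-1/2}$ and $\nu$, and $\|x_0\|\le\Lambda_n$. Then, with probability at least $1-2/n$,*
$$\kappa\le\hat\kappa\le\kappa+\frac Cb(\log n)^{7/2}\,n^{-\alpha}.$$

We first deduce the upper bounds of Theorem 2.

**Corollary 5 (to Theorem 4)** *The upper bounds in Theorem 2 hold. The bound in (i) is attained with one bit per point. It is also attained by a locally private sketch with any fixed parameter $\epsilon_0>0$, with $C$ then depending on $\epsilon_0$.*

**Proof** [Proof of Corollary 5] For $1\le p\le2$ there is a map $\iota$ from $\ell_p^d$ into a separable Hilbert space with $\iota(0)=0$ and $\|\iota(x)-\iota(x')\|^2=\|x-x'\|_p^p$ (Schoenberg, 1938). The images of $G$ and $H$ satisfy the hypotheses of Theorem 4. The exceptional event adds at most $2/n$ to the risk.

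The choice $b=\tanh(\epsilon_0/2)$ makes the bit private, since $(1+b)/(1-b)=e^{\epsilon_0}$. For $p=2$ take $\iota$ to be the identity. The bit can then be simulated from the single linear measurement $\langle\xi,A'x\rangle$. ■

The same argument applies to any metric or semimetric some power of which is a squared Hilbert distance. This includes Hamming distances, tree metrics and kernel distances.

### 2.1. Proof of Theorem 4

We need two short lemmas. The first is a variant of Lemma 4 of Reeve and Kabán (2019).

**Lemma 6** *Let $g,h:\mathcal Z\to[0,\infty)$ and $f=(1-\kappa)g+\kappa h$. Suppose that $|\hat f-f|\le\Delta$ and $|\hat h-h|\le\Delta$ on $\mathcal Z$. Then, for each $z$ with $h(z)>0$, the estimator (1) satisfies*
$$\kappa\le\hat\kappa\le\kappa+\frac{2g(z)+8\Delta}{h(z)} .$$

**Proof** The first inequality follows from $\hat f+\Delta\ge f\ge\kappa h\ge\kappa(\hat h-\Delta)$. The second is trivial if $h(z)\le4\Delta$. Otherwise $\hat h(z)-\Delta\ge h(z)-2\Delta>h(z)/2$, and so
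$$\hat\kappa-\kappa\le\frac{f(z)+2\Delta}{h(z)-2\Delta}-\kappa\le\frac{g(z)+4\Delta}{h(z)/2}.\qquad■$$

**Lemma 7** *Let $t\in(0,1)$, and let $A$ be a Gaussian projection with $D\ge24t^{-2}\log n$. With probability at least $1-5n^{-2}$, we have $|Ax_0|\le n\|x_0\|$, and the set of $x$ that violate*
$$(1-t)\|x-x_0\|\le|Ax-Ax_0|\le(1+t)\|x-x_0\|\tag{2}$$
*has measure at most $1/n$ under both $G$ and $H$.*

**Proof** For fixed $x$, the variable $|Ax-Ax_0|^2$ has the law of $\|x-x_0\|^2\chi_D^2/D$. By the standard tail bound (Wainwright, 2019, Chapter 2),
$$\mathbb P\left[|\chi_D^2/D-1|\ge t\right]\le2e^{-Dt^2/8}\le2n^{-3}.\tag{3}$$
So the violating set has expected measure at most $2n^{-3}$ under each of $G$ and $H$. Also $\mathbb E|Ax_0|^2=\|x_0\|^2$. Apply Markov's inequality to these three quantities. ■

**Proof** [Proof of Theorem 4] Condition on $A$. Averaging over $Y$, $\theta$, $\xi$ and $\tau$ in turn gives
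$$\mathbb E[T_z\,|\,x]=\mathbb E\left[W(\tau)\cos\langle\xi,A'x-z\rangle\right]=\mathbb E\left[W(\tau)e^{-\tau|A'x-z|^2}\right]=\psi\left(|A'x-z|^2\right).$$
Let $f(z),g(z),h(z)$ be the integrals of this non-negative function under $F,G,H$.

We have $|T_z|\le4b^{-1}\sqrt n\log n$. By Hoeffding's inequality and a union bound, the hypotheses of Lemma 6 hold with probability at least $1-1/n$. Since $\log\#\mathcal Z\le C\log^5n$, we have $\Delta\le Cb^{-1}(\log n)^{7/2}$.

Now suppose also that the event of Lemma 7 holds with $t=\eta$. Choose $z_0\in\mathcal Z$ within distance $\eta$ of $A'x_0$. Every $x$ that satisfies (2) has
$$(1+\eta)\|x-x_0\|\le|A'x-A'x_0|\le(1+4\eta)\|x-x_0\| .$$
For such $x$, if $\|x-x_0\|\ge1$ then $|A'x-z_0|\ge1$. If $\|x-x_0\|<\sqrt a$ then $|A'x-z_0|^2\le a_n\doteq(\sqrt a+5\eta)^2$.

For large $n$ we have $a_n<1$ and $\arccos a_n\ge\arccos a-C\eta$. Since $n^\eta=e$, Lemma 3 gives
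$$g(z_0)\le\tfrac14+\left(\mu+\tfrac1n\right)\sqrt n\le2,\qquad h(z_0)\ge\frac{\nu-1/n}{16}\,n^{\frac1\pi\arccos a_n}\ge c\,n^\alpha .$$
Lemma 6, applied at $z_0$, completes the proof. ■

## 3. Lower bounds for arbitrary sketches

A sketch may be any non-linear function of the data, but it is chosen without knowledge of the centre. We show that, when the centre is random, no sketch can detect a perturbation whose Fourier transform is uniformly small. For a signed measure $S$ we write $\|S\|$ for its total variation norm, $S=S^+-S^-$ for its Jordan decomposition, and $\widehat S(\xi)=\int e^{i\langle\xi,x\rangle}dS(x)$.

**Theorem 8** *Let $L\ge1$ and $n^2d^2L\le\Lambda_n$. Let $H$ be a probability measure on $B(0,r)\subset\ell_p^d$. Let $S$ be a signed measure on $[-L,L]^d\setminus B(0,1)$ with $\|S\|\le2$ and total mass $\varepsilon>0$. Suppose that $m\doteq\varepsilon H-S$ satisfies*
$$\sup_\xi|\widehat m(\xi)|\le(nN)^{-1/2}.$$
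*Then $\mathcal E_n^{\rm sk}(N)\ge\varepsilon/20$.*

To use this theorem we need measures that almost cancel. They come from the following one-dimensional lemma, which is proved in Appendix B and is the source of the exponent.

**Lemma 9** *Let $0<\zeta<u_0<1$ and $1\le M\le n^2$. Put*
$$K\doteq\{z\in\mathbb C:\ \mathrm{Re}\,z\ge\zeta\max\{1,|z|\},\ |z|\le n\},\qquad\varepsilon\doteq\tfrac14M^{-\frac2\pi\arccos u_0-\zeta}.$$
*There is a real signed measure $\sigma$ on $[1,n]$, with $\|\sigma\|\le2$ and total mass $\varepsilon$, such that*
$$\left|\varepsilon\varphi(u_0)-\int\varphi\,d\sigma\right|\le\frac2M\max_K|\varphi|$$
*for every $\varphi$ that is holomorphic on $\{\mathrm{Re}\,z>0\}$ and real on $(0,\infty)$.*

**Proof** [Proof of the lower bound in Theorem 2(i)] Take $d=n^2$, $L=n^3$ and $u_0=a(1-6\eta)$. For $u>0$, let $Z_1,\dots,Z_d$ be independent, each the difference of two independent Poisson variables with mean $u\eta/2$. Let $P_u$ be the law of $X=\rho\cdot(Z_1,\dots,Z_d)$, where $\rho^p=(1+3\eta)/(\eta d)$. Then
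$$\widehat{P_u}(\xi)=e^{-u\,t(\xi)},\qquad t(\xi)\doteq\eta\sum_i(1-\cos\rho\xi_i)\ge0 .\tag{4}$$

We first locate these measures. Suppose that $1\le u\le n$. Each $Z_i$ is odd with probability $(1-e^{-2u\eta})/2\ge\eta(1-\eta)$. Hence $\rho^p\,\#\{i:Z_i\text{ odd}\}$ has mean at least $1+\eta$ and variance at most $1/(\eta^2d)$. This variable is a lower bound on $\|X\|_p^p$. Since $Z_i$ is an integer and $p\le2$, we also have $|Z_i|^p\le Z_i^2$, so $\mathbb E\|X\|_p^p\le2n$.

For $u=u_0$, the upper bound $\rho^p\sum_iZ_i^2$ on $\|X\|_p^p$ has mean at most $a(1-3\eta)$. Its variance is at most $4/(\eta^2d)$, because $\mathbb EZ_i^4=u_0\eta+3(u_0\eta)^2\le1$.

By the inequalities of Chebyshev and Markov, the events
$$\{\|X\|_p<r\}\ \text{ for }u=u_0,\qquad\{1\le\|X\|_p\le L\}\ \text{ for }u\in[1,n]$$
each fail with probability at most $Cn^{-2}\log^4n\le1/(12n)$. Let $P_u'$ be $P_u$ conditioned on the corresponding event, so that $\|P_u'-P_u\|\le1/(6n)$.

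Apply Lemma 9 with $\zeta=\eta$ and $M=4\sqrt{nN}$. Put $H=P'_{u_0}$ and $S=\int P_u'\,d\sigma(u)$. The function $\varphi(z)=e^{-z\,t(\xi)}$ is bounded by $1$ on $K$. So, by (4),
$$|\widehat m(\xi)|\le\frac2M+\frac{\varepsilon+2}{6n}\le\frac1{\sqrt{nN}} .$$
Theorem 8 gives $\mathcal E_n^{\rm sk}(N)\ge\varepsilon/20$. Finally, $\arccos u_0\le\arccos a+C\eta$ and $M^\eta\le e^2$, so $\varepsilon\ge c(nN)^{-\alpha}$. ■

For $p>2$ we use a spike hidden in Gaussian noise. This instance is familiar from lower bounds for sketching norms (Andoni et al., 2013).

**Proof** [Proof of Theorem 2(iii)] Fix $\gamma\in(1/p,1/2)$ and let $X\sim N(0,d^{-2\gamma}I_d)$. Markov's inequality gives $\mathbb P[\|X\|_p\ge r]\le Cd^{1-\gamma p}$. Let $H$ be the law of $X$ conditioned on $\|X\|_p<r$. Let $S$ be the convolution of $H$ with the uniform measure on $\{\pm2e_1,\dots,\pm2e_d\}$.

Then $S$ is carried by $[-3,3]^d\setminus B(0,1)$ and has mass $\varepsilon=1$. Moreover,
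$$|\widehat m(\xi)|=|\widehat H(\xi)|\cdot\frac1d\sum_i(1-\cos2\xi_i)\le\frac{2|\xi|^2}d\,e^{-d^{-2\gamma}|\xi|^2/2}+Cd^{1-\gamma p}\le2d^{2\gamma-1}+Cd^{1-\gamma p}.$$
Both exponents are negative. The right side is therefore at most $1/n$ when $d$ is a large enough fixed power of $n$, and Theorem 8 applies. ■

### 3.1. Proof of Theorem 8

We recall the standard two-point method. For laws $P_0,P_1$ with densities $p_0,p_1$,
$$\mathrm{TV}(P_0,P_1)^2\le\mathrm{Hel}^2(P_0,P_1)\doteq\int(\sqrt{p_0}-\sqrt{p_1})^2\le\int\frac{(p_0-p_1)^2}{p_0+p_1},\tag{5}$$
and $\mathrm{Hel}^2$ is subadditive over products. If $P_0,P_1$ are the laws of the observations under proportions $\kappa_0,\kappa_1$, then every estimator satisfies
$$\max_i\mathbb E_i|\hat\kappa-\kappa_i|\ge\tfrac12|\kappa_1-\kappa_0|\left(1-\mathrm{TV}(P_0,P_1)\right).\tag{6}$$

**Proof** [Proof of Theorem 8] Put $L'=n^2dL$. Let $x_0$ be uniform on $[-L',L']^d$ and independent of the seed, so that $\|x_0\|_p\le\Lambda_n$. Let $U$ be the uniform measure on the larger cube $\Omega=[-L'-L,L'+L]^d$. A subscript $x_0$ denotes translation by $x_0$. Define
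$$F_0\doteq\tfrac14S^+_{x_0}+\left(1-\tfrac14\|S^+\|\right)U,\qquad F_1\doteq\tfrac\varepsilon4H_{x_0}+\tfrac14S^-_{x_0}+\left(1-\tfrac14\|S^+\|\right)U .\tag{7}$$
These are probability measures, with $F_1-F_0=m_{x_0}/4$ and $F_0+F_1\ge U$. Under both hypotheses the other sample is drawn from $H_{x_0}$.

Fix the seed and a point of the sample from $F$. Write $q_y(x)=Q(y|x)$ for the kernel applied to that point. For $x_0$ in the smaller cube, $\int q_y\,dm_{x_0}$ is the value at $x_0$ of the convolution of $q_y\mathbb 1_\Omega$ with the reflection of $m$. Plancherel's theorem therefore gives
$$\mathbb E_{x_0}\left(\int q_y\,dm_{x_0}\right)^2\le\frac1{nN}\left(1+\frac L{L'}\right)^d\int q_y^2\,dU\le\frac e{nN}\cdot\sup_xq_y(x)\cdot\int q_y\,dU .$$
In particular, outputs $y$ with $\int q_y\,dU=0$ have equal probability under $F_0$ and $F_1$ for almost every $x_0$. Summing over the other outputs and using (5), the two laws of this message satisfy
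$$\mathbb E_{x_0}\mathrm{Hel}^2\le\frac1{16}\sum_y\frac{\mathbb E_{x_0}\left(\int q_y\,dm_{x_0}\right)^2}{\int q_y\,dU}\le\frac e{16n}.$$

Given the seed and $x_0$, the messages are independent. Sum over the $n$ points, take the square root, and average over the seed. It follows that, for some $x_0$, the two joint laws of the seed and the messages are within total variation distance $\sqrt{e}/4<1/2$.

Fix this $x_0$, and in (7) replace $U$ by $U$ conditioned on the complement of $B(x_0,1)$. Since $U(B(x_0,1))\le n^{-2}$, the total variation distance grows by at most $2/n$. Both hypotheses now belong to $\mathcal P_{n,d}$, with $\kappa_0=0$ and $\kappa_1=\varepsilon/4$. By (6) the risk is at least $\frac\varepsilon8\left(\frac12-\frac2n\right)\ge\varepsilon/20$. ■

## 4. Lower bounds for linear measurements

A linear scheme sends real numbers and may be adaptive, so Theorem 8 does not cover it. Lemma 9 still applies, with Gaussian densities in place of characteristic functions. The bound holds even if the centre and $H$ are known, and dimension $O(\log^3n)$ suffices.

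**Proof** [Proof of the lower bound in Theorem 2(ii)] Take $d=\lceil24\log^3n\rceil$, $u_0=a(1-6\eta)$ and $\zeta=k/\log n$, so that $\zeta<u_0$. Let $P_u=N(0,u\rho^2I_d)$ with $\rho^2=(1+3\eta)/d$. By (3) with $t=\eta$,
$$P_{u_0}\left[|X|\ge r\right]\le2n^{-3},\qquad P_u\left[|X|<1\right]\le2n^{-3}\quad(u\ge1).\tag{8}$$

Put $J=\lceil\log_2(n/\zeta)\rceil+1\le3\log n$ and $M=J(2/\zeta)^{k/2}\sqrt n$. Since $(2/\zeta)^{k/2}\le n^{1/e}$, we have $M\le n^2$. Take $\varepsilon$ and $\sigma$ from Lemma 9. With $U\doteq\frac1J\sum_{j=0}^{J-1}P_{2^j}$, define $H\doteq P_{u_0}$ and
$$F_0\doteq\tfrac14\!\int\!P_u\,d\sigma^++\left(1-\tfrac14\|\sigma^+\|\right)U,\qquad F_1\doteq\tfrac\varepsilon4H+\tfrac14\!\int\!P_u\,d\sigma^-+\left(1-\tfrac14\|\sigma^+\|\right)U .$$

We first remove the choice of measurements. If $X\sim P_u$ and $\Phi$ is any $k\times d$ matrix, then $\Phi X$ has the law of $\rho(\Phi\Phi^T)^{1/2}V$ with $V\sim N(0,uI_k)$. Each point is independent of the matrix chosen for it. Hence the whole transcript can be simulated, in the same way under both hypotheses, from independent vectors $V$ drawn from the corresponding mixtures of $N(0,uI_k)$. It suffices to compare these mixtures.

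For $y\in\mathbb R^k$, let $p_z(y)=(2\pi z)^{-k/2}e^{-|y|^2/(2z)}$, which is holomorphic in $z$ on the right half-plane. Put $\bar p=\frac1J\sum_{j=0}^{J-1}p_{2^j}$.

For $z\in K$ we have $1\le|z|/\zeta\le n/\zeta$. So there is $v=2^j$, with $0\le j<J$, such that $|z|/\zeta\le v\le2|z|/\zeta$. Then $\mathrm{Re}(1/z)\ge\zeta/|z|\ge1/v$, and therefore
$$|p_z(y)|\le(v/|z|)^{k/2}p_v(y)\le J(2/\zeta)^{k/2}\,\bar p(y).$$
By Lemma 9, the densities of $V$ under $F_0$ and $F_1$ differ pointwise by at most $\bar p/(2\sqrt n)$. Their sum is at least $\bar p$. By (5), their squared Hellinger distance is at most $1/(4n)$, so the two transcripts are within total variation distance $1/2$.

Now condition $P_{u_0}$ on $B(0,r)$, and each $P_u$ with $u\ge1$ on the complement of $B(0,1)$. By (8), this adds at most $8n^{-2}$ to the distance. It also places both hypotheses in $\mathcal P_{n,d}$, with proportions $0$ and $\varepsilon/4$. By (6) the risk is at least $\varepsilon/20$.

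Finally, $\arccos u_0\le\arccos a+C\eta$, $2\alpha<1$ and $M^\zeta\le e^{2k}$. Hence
$$\varepsilon\ge c\,n^{-\alpha}J^{-1}(2/\zeta)^{-k/2}e^{-2k},$$
which is the stated bound. ■

## 5. Schemes based on a single projection

We finish by relating these results to Theorem 1, where one projection is applied to every point. The first proposition replaces the squared Gaussian width by $\log n$. It also shows that the range $o(\log n)$, over which Theorem 2 gives the exponent $\alpha$, cannot be extended to all budgets of order $\log n$.

**Proposition 10** *For $1\le p\le2$ there is a sketch with $C\log n$ bits per point whose risk is at most $C(\log n)^{3/2}n^{-1/2}$. It applies the same map to every point. For $p=2$ this map factors through one Gaussian projection to at most $C\log n$ dimensions.*

**Proof** As in Corollary 5, we may work in a Hilbert space with radii $\sqrt a<1$. Put $t=(1-\sqrt a)/8$, and let $A$ be a Gaussian projection with $D=\lceil24t^{-2}\log n\rceil$. Let $\mathcal N$ be a maximal $t$-separated subset of $\mathbb R^D$, and let $\Pi(x)$ be a point of $\mathcal N$ nearest to $Ax$.

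For $z\in\mathcal N$, the set $\mathcal N_z\doteq\{z'\in\mathcal N:|z'-z|\le\sqrt a+3t\}$ has at most $(3/t)^D$ elements. Let $\phi:\mathcal N\to\{0,1\}^s$ be a uniformly random function, where $s=\lceil\log_2(n^3(3/t)^D)\rceil$. The message is $\phi(\Pi(x))$.

We use the estimator (1) with the test functions $\mathbb 1\{\phi(\Pi(x))\in\phi(\mathcal N_z)\}$, indexed by $\mathcal Z=\{z\in\mathcal N:|z|\le2n\Lambda_n\}$. Since $\log\#\mathcal Z\le C\log^3n$, Hoeffding's inequality shows that $\Delta=C(\log n)^{3/2}n^{-1/2}$ is valid with probability at least $1-1/n$.

Suppose that the event of Lemma 7 holds, and take $z_0=\Pi(x_0)$. Consider a point $x$ that satisfies (2). If $\|x-x_0\|<\sqrt a$ then $\Pi(x)\in\mathcal N_{z_0}$. If $\|x-x_0\|\ge1$ then $|\Pi(x)-z_0|\ge1-3t>\sqrt a+3t$, so $x$ passes the test with probability at most $n^{-3}$ over $\phi$.

By Markov's inequality, $g(z_0)\le2/n$ with probability at least $1-n^{-2}$. Also $h(z_0)\ge\nu-1/n$. Lemma 6 completes the proof. ■

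With a fixed number of measurements, the variation of the projection from point to point in Section 2 cannot in general be dropped.

**Proposition 11** *Let $p=2$, $d=k+1$ and $\nu\le r^{d}$. There is $c_k>0$ such that, for every $n$, any scheme that applies one data-independent random $k\times d$ matrix to all points has worst-case risk at least $c_k$.*

**Proof** Let $H$ be uniform on $B(0,1)$, and let $\omega_d$ be the volume of this ball. Let $f_0$ be the density of the equal mixture of $H$ and the uniform measure on $B(0,2)\setminus B(0,1)$. Take a smooth function $\chi$, compactly supported in $B(0,2)$, that equals $|x|^2/2$ on $B(0,1)$.

Choose $\gamma>0$ so small that $f_\Theta\doteq f_0+\sum_{i,j}\Theta_{ij}\partial_i\partial_j\chi$ is positive on $B(0,2)$ for all symmetric matrices $\Theta$ of Frobenius norm at most $2\gamma$. Each $f_\Theta$ is a probability density that is constant on $B(0,1)$. It defines a member of $\mathcal P_{n,d}$ with $\kappa=\frac12+\omega_d\,\mathrm{tr}\,\Theta$.

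Draw $\Theta$ uniformly from this ball of matrices. Condition on the seed, and take a unit vector $v$ in the kernel of the projection. The function $\partial_v^2\chi$ integrates to zero along every line in direction $v$. Thus $\Theta$ and $\Theta+\gamma vv^T$ give the same law to the compressed data, while their proportions differ by $\omega_d\gamma$.

Both matrices lie in the ball whenever $\Theta$ has norm at most $\gamma$, which happens with probability $2^{-d(d+1)/2}$. The Bayes risk is therefore at least $2^{-d(d+1)/2-1}\omega_d\gamma$. ■

Three questions remain open. We have not determined the exponent when the budget is an intermediate constant multiple of $\log n$. Our lower bound for non-linear sketches does not cover interactive protocols. Finally, the estimator (1) searches over $\exp(O(\log^5n))$ candidate centres, and we do not know whether the exponent $\alpha$ can be attained in polynomial time.

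## Appendix A. Proof of Lemma 3

We use the principal branch of $\arccos$. Its real part extends continuously, by zero, to $[1,\infty)$. If $\arccos z=x+iy$ with $x\in[0,\pi]$, then
$$\mathrm{Re}\,z=\cos x\cosh y,\qquad\max\{1,|z|\}\le\cosh y .\tag{9}$$

**Proof** [Proof of Lemma 3] Put $\beta=(\log n)/(2\pi)$ and define
$$\psi(z)\doteq\frac{\cosh^2(\beta\arccos z)}{(1+z)^2}.$$
The two boundary values of $\arccos$ at $u>1$ are $\pm i\,\mathrm{arccosh}\,u$, and $\cosh$ is even. So $\psi$ extends continuously across $[1,\infty)$, and by Morera's theorem it is holomorphic on $\{\mathrm{Re}\,z>-1\}$.

For $u\ge1$ we have $\psi(u)=\cos^2(\beta\,\mathrm{arccosh}\,u)/(1+u)^2\in[0,\frac14]$. For $0\le u\le1$ we have $\frac1{16}e^{2\beta\arccos u}\le\psi(u)\le e^{\pi\beta}=\sqrt n$. This gives the three stated bounds on $\psi$.

It remains to find $W$. If $\mathrm{Re}\,z\ge-\eta$, then (9) gives $\cos x\ge-\eta$, so $x\le\frac\pi2(1+\eta)$. On this half-plane, therefore,
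$$|\psi(z)|\le\frac{e^{\pi\beta(1+\eta)}}{|1+z|^2}=\frac{\sqrt{en}}{|1+z|^2}.\tag{10}$$
Define
$$W(t)\doteq\frac1{2\pi\eta}\int_{\mathbb R}\psi(-\eta+iy)\,e^{ity}\,dy .$$
This function is real, since $\psi(\bar z)=\overline{\psi(z)}$. By (10),
$$|W|\le\frac{\sqrt{en}}{2\eta(1-\eta)}\le2\sqrt n\log n.$$

The density of $\tau$ is $\eta e^{-\eta t}$. For $u\ge0$, Fubini's theorem gives
$$\mathbb E\left[W(\tau)e^{-\tau u}\right]=\frac1{2\pi i}\int_{-\eta-i\infty}^{-\eta+i\infty}\frac{\psi(z)}{u-z}\,dz=\psi(u).$$
The last equality is Cauchy's formula, with the contour closed to the right, as (10) permits. ■

## Appendix B. Proof of Lemma 9

**Proof** [Proof of Lemma 9] Define
$$\Psi(z)\doteq\frac2\pi\,\mathrm{Re}\arccos z+\zeta+\frac{\log|1+z|}{\log n}.$$
This function is continuous and non-negative on $K$. It is harmonic on $\mathrm{int}(K)\setminus[1,n]$, a bounded open set that contains $u_0$.

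We claim that $\Psi\ge1$ on $\partial K$. Where $|z|=n$, the last term is at least $1$. Where $\mathrm{Re}\,z=\zeta\max\{1,|z|\}$, equation (9) gives $\cos x\le\zeta$, so that $x\ge\frac\pi2(1-\zeta)$. This proves the claim.

Let $\varphi$ be holomorphic on the right half-plane, and put
$$\|\varphi\|_*\doteq\max\left\{\max_{[1,n]}|\varphi|,\ \frac1M\max_K|\varphi|\right\}.$$
If $\|\varphi\|_*\le1$, then $\log|\varphi|\le\Psi\log M$ on $\partial K\cup[1,n]$. By the maximum principle for subharmonic functions, the same inequality holds at $u_0$. Since $M^{\log2/\log n}\le4$, we obtain
$$|\varphi(u_0)|\le4M^{\frac2\pi\arccos u_0+\zeta}=1/\varepsilon .$$
So the linear functional $\varphi\mapsto\varepsilon\varphi(u_0)$ has norm at most one with respect to $\|\cdot\|_*$.

The map $\varphi\mapsto(\varphi|_{[1,n]},\,M^{-1}\varphi|_K)$ is an isometry into the continuous functions on the disjoint union of $[1,n]$ and $K$. By the Hahn-Banach and Riesz representation theorems, there are complex measures $\sigma_1$ on $[1,n]$ and $\sigma_2$ on $K$, with $\|\sigma_1\|+\|\sigma_2\|\le1$, such that
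$$\varepsilon\varphi(u_0)=\int\varphi\,d\sigma_1+\frac1M\int\varphi\,d\sigma_2$$
for all such $\varphi$.

If $\varphi$ is real on $(0,\infty)$, taking real parts gives
$$\left|\varepsilon\varphi(u_0)-\int\varphi\,d(\mathrm{Re}\,\sigma_1)\right|\le\frac1M\max_K|\varphi| .$$
With $\varphi=1$, this shows that the total mass of $\mathrm{Re}\,\sigma_1$ is within $1/M$ of $\varepsilon$. Let $\sigma$ be $\mathrm{Re}\,\sigma_1$ plus the atom at $1\in K$ that makes the total mass exactly $\varepsilon$. Then $\|\sigma\|\le2$, and the stated inequality holds. ■
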